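\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Rough subgradients of convex integral functionals\\ of BV processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when the subgradients of a convex integral functional of $\reals^d$-valued adapted processes of essentially bounded variation (BV) are semimartingales. We assume that the functional is proper, that the measure is optional and atomless, and that the integrand is predictable and has an integrable affine minorant. All subgradients are quasimartingales if and only if the integrand has an integrable upper bound on a tube around such a process. This hypothesis in the duality theorem of Pennanen and Perkki\"o is thus necessary for every integrand. All subgradients are semimartingales if and only if the same condition holds path by path. For every gauge $\Phi$, a generic subgradient almost surely has infinite $\Phi$-variation near each time at which the pathwise condition fails. We also characterize the predictable closed convex constraints containing the origin under which the Bichteler--Dellacherie theorem remains true.
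\end{abstract}

\section{Introduction}

This article is concerned with the dual variables of the functional
\[
Ef(x)=E\left[\int_{[0,T]}h_t(x_t)d\mu_t+k_0(x_0)+k_T(x_{T+})\right]
\]
on the space $\N^\infty$ of $\reals^d$-valued left-continuous adapted processes of essentially bounded variation. The random measure $\mu$ is optional and atomless, the convex integrands $h$, $k_0$ and $k_T$ have integrable affine minorants, $h$ is predictable and $Ef$ is proper. The space $\N^\infty$ is the dual of a space of regular processes, and every bounded continuous adapted process is regular. Nevertheless, Pennanen and Perkki\"o \cite[Theorem~8]{pp18a} gave conditions under which the conjugate of $Ef$ is finite only at quasimartingales, and they expressed the conjugate and the subdifferential in terms of the drift. Their conditions include the existence of an $\bar x\in\N^\infty$ and an $r>0$ with
\begin{equation}\tag{S}\label{S}
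E\int\sup_{|z|\le r}h_t(\bar x_t+z)^+d\mu_t<\infty.
\end{equation}

We determine how much of this regularity survives without \eqref{S}. The answer is an alternative that applies to each functional separately.
\begin{enumerate}
\item If \eqref{S} holds, all subgradients are quasimartingales, as in \cite{pp18a}.
\item If \eqref{S} fails but the integral in it can be made finite for almost every $\omega$ by choosing a BV function $\bar x$ and a radius $r$ for that $\omega$, then all subgradients are semimartingales, but a generic one is not a quasimartingale.
\item Otherwise, for every gauge $\Phi$, a generic subgradient has infinite $\Phi$-variation almost surely on the event where no such choice exists.
\end{enumerate}
Here ``generic'' refers to Baire category in the graph of the subdifferential. Thus there is no integrand for which the conclusions of \cite[Theorem~8]{pp18a} hold without \eqref{S}. Nor can one go beyond the second case by settling for dual variables of finite $p$-variation. The semimartingale criterion does not involve the filtration, whereas an example shows that the quasimartingale criterion does.

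Interior point conditions for integral functionals go back to \cite{roc71}, and \cite[Theorem~2.2]{pp14} uses one to obtain dual arcs of bounded variation. For functionals of continuous functions, \cite{per17} gives necessary and sufficient conditions for the conjugate formula, and these require no interior points; see \cite{pt18} for functionals of c\`adl\`ag processes. In those settings the dual variables are measures from the outset, so our question does not arise. In mathematical finance, $x$ is a trading strategy and the dual variable is a price process. Bounds on gains are known to imply the semimartingale property of prices by the Bichteler--Dellacherie theorem and its variants \cite{ds94,bsv11}, also when short sales are prohibited \cite{kp11}. Corollary~\ref{cor:bd} below identifies the convex constraints on positions for which such an implication holds.

Our proofs are based on the observation that, in the absence of an interior point, there is a closed polygon that a dual variable can traverse many times at negligible cost. The main work is to traverse it in an adapted way. The Br{\o}ndsted--Rockafellar theorem \cite{br65} turns the resulting processes into subgradients, and Baire's theorem superposes them as in the classical construction of nowhere differentiable functions. The quasimartingale case also uses the minimax theorem and the multiplicative decomposition of supermartingales \cite{iw65}. The sufficiency parts use the estimate that opens the proof of \cite[Theorem~8]{pp18a}, combined with a localization in the semimartingale case.

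Section~\ref{sec:det} introduces the pathwise condition and constructs the polygons. Section~\ref{sec:stoch} contains the main results, Theorems~\ref{thm:sm} and~\ref{thm:qm}, followed by examples. The appendix states the general facts that we use.

\section{Interior points of deterministic integrands}\label{sec:det}

Let $X$ be the space of left-continuous functions $x:\reals\to\reals^d$ of bounded variation that are constant on $(-\infty,0]$ and on $(T,\infty)$. The value on the latter interval is $x_{T+}$, and the derivative $Dx$ is a measure on $[0,T]$. For a convex normal integrand $h$ on $\reals^d$ and $r>0$, we write
\[
h^r(z):=\sup_{|z'|\le r}h(z+z')^+.
\]
By lower semicontinuity, the supremum may be restricted to a countable set, so $h^r$ is measurable.

\subsection{Slater intervals}

Let $\mu$ be a finite atomless measure on $[0,T]$. We call $[a,b]\subseteq[0,T]$ a {\em Slater interval} of $h$ if $\int_a^bh^r(\bar x)d\mu<\infty$ for some $\bar x\in X$ and $r>0$. A point $t<T$ is {\em right-singular} if
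\[
\int_t^{t'}h^r(z)d\mu=\infty\quad\forall t'\in(t,T],\ z\in\reals^d,\ r>0.
\]
It suffices to check this for rational $z$ and $r$. {\em Left-singular} points $t>0$ are defined symmetrically, and the {\em singular set} $\Sigma$ consists of the points of either kind. By convexity, $t$ is right-singular exactly when the constants $z$ for which $h(z)^+$ is integrable on some right neighborhood of $t$ lie in a hyperplane.

\begin{lemma}\label{lem:loc}
An interval $[a,b]$ is a Slater interval if and only if $[a,b)$ contains no right-singular point and $(a,b]$ contains no left-singular point.
\end{lemma}

\begin{proof}
If $|z-\bar x_t|\le r/2$, then $h_t^{r/2}(z)\le h_t^r(\bar x_t)$. Since $\bar x\in X$ has one-sided limits, this gives the necessity. Conversely, by compactness, $[a,b]$ splits into finitely many intervals on each of which some $h^r(z)$ is integrable. We take the corresponding step function and the least of the radii.
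\end{proof}

\subsection{Cycles}

A convex normal integrand $g$ over a measure space $(\Xi,\A,\eta)$ is {\em normalized} if $g\ge0$ and $g(0)=0$. Its conjugate $g^*$ is then normalized as well. Given a unit vector $e$, an $\epsilon>0$ and a $q\ge0$, let
\[
Y^{e,\epsilon}(q):=\{y\in\reals^d\mid |y-qe|\le\epsilon q,\ g^*(y)\le\epsilon q\}.
\]
By convexity and compactness, the numbers $q$ with $Y^{e,\epsilon}(q)\ne\emptyset$ form a closed interval containing zero. We denote its supremum by $s^{e,\epsilon}\in[0,\infty]$. This is the greatest speed at which a dual variable can move cheaply in approximately the direction $e$. The function $s^{e,\epsilon}$ is measurable, and $Y^{e,\epsilon}(q)$ has a measurable selection whenever $q$ is a real-valued measurable function with $0\le q\le s^{e,\epsilon}$; see the appendix. Note that
\begin{equation}\label{eq:mono}
|e-e'|\le\epsilon/2\implies s^{e,\epsilon/2}\le s^{e',\epsilon}.
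\end{equation}

A {\em cycle} is a family $(p_i,e_i)_{i=0}^d$ of strictly positive numbers and unit vectors, not necessarily distinct, such that $\sum p_i=1$ and $\sum p_ie_i=0$.

\begin{lemma}\label{lem:cycle}
Let $g$ be normalized and let $\U\subseteq\A$ be nonempty and closed under finite intersections. If $\int_Ag^r(z)d\eta=\infty$ for all $A\in\U$, $z\in\reals^d$ and $r>0$, then there is a cycle such that
\[
\int_As^{e_i,\epsilon}d\eta=\infty\quad\forall A\in\U,\ \epsilon>0,\ i=0,\dots,d.
\]
\end{lemma}

\begin{proof}
Let $L$ be the set of unit vectors $e$ such that $\int_As^{e,\epsilon}d\eta=\infty$ for all $A\in\U$ and $\epsilon>0$. It is closed by \eqref{eq:mono}. By Carath\'eodory's theorem, it suffices to show that the convex hull of $L$ contains the origin.

If it does not, there is a $z_0$ with $z_0\cdot e<-1$ for all $e\in L$. The compact set $K:=\{e\mid |e|=1,\ z_0\cdot e\ge-1\}$ is disjoint from $L$. It is therefore covered by finitely many balls, with centers $e^j\in K$ and radii $\epsilon_j$, such that $s:=\max_js^{e^j,\epsilon_j}$ is integrable over some $A\in\U$. Let $\epsilon:=\min_j\epsilon_j$ and $r:=\epsilon/(1+|z_0|)$, and let $|z-rz_0|\le r$, so that $|z|\le\epsilon$.

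If $z\cdot y>g^*(y)$, then $0<z\cdot y\le rz_0\cdot y+r|y|$, so $y/|y|\in K$. Since also $g^*(y)\le\epsilon|y|$, we have $y\in Y^{e^j,\epsilon_j}(|y|)$ for some $j$, and thus $|y|\le s$. It follows that
\[
g(z)=\sup_y\{z\cdot y-g^*(y)\}\le\epsilon s.
\]
Hence $g^r(rz_0)$ is integrable over $A$, a contradiction.
\end{proof}

Returning to $[0,T]$, consider a cycle, nonnegative $\mu$-integrable {\em speeds} $q^0,\dots,q^d$ and a starting time $\tau_0$. The associated {\em run} is the sequence
\[
\tau_{k+1}:=\inf\Big\{t\in[\tau_k,T]\;\Big|\;\int_{\tau_k}^tq^id\mu\ge p_i\Big\},\qquad i=k\bmod(d+1),
\]
where $\inf\emptyset=\infty$. The intervals $(\tau_k,\tau_{k+1}]\cap[0,T]$ are its {\em steps}, and its $n$th {\em lap} is completed at $\tau_{n(d+1)}$. We denote by $\theta^i$ the indicator of the union of the steps with $k\equiv i$. The function
\begin{equation}\label{eq:poly}
\hat w_t:=\int_0^t\sum_i\theta^iq^ie_i\,d\mu
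\end{equation}
moves around the closed polygon with sides $p_ie_i$, whose perimeter is one. Thus $\hat w$ vanishes at the end of each lap, and $|\hat w_t-\hat w_{t'}|\le1/2$ for all $t$ and $t'$. By induction, increasing the speeds does not increase any $\tau_k$.

\section{Subgradients of integral functionals of BV processes}\label{sec:stoch}

Let $(\Omega,\F,(\F_t)_{t\ge0},P)$ satisfy the usual hypotheses. The space $\N^\infty$ consists of the adapted processes with paths in $X$ and finite norm
\[
\|x\|:=\operatorname{ess\,sup}\max\{|x_0|,\|Dx\|_{TV}\}.
\]
It is the Banach dual of $\V^1:=L^1(\F_0;\reals^d)\times\R^1$, where $\R^1$ is the space of regular processes; see the appendix. Writing $v_{-\infty}$ for the first component of $v\in\V^1$, the norm and the pairing are
\[
\|v\|:=E|v_{-\infty}|+\sup_\tau E|v_\tau|,\qquad
\langle x,v\rangle:=E\Big[x_0\cdot v_{-\infty}+\int v\,dx\Big],
\]
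where $\tau$ ranges over stopping times with values in $[0,T]$. When $\F_0$ is trivial, the first factor of $\V^1$ is $\reals^d$, as in \cite{pp18a}. Path properties of $v\in\V^1$ refer to its second component.

Let $\mu$ be an almost surely finite, atomless, optional random measure on $[0,T]$. We define $\eta(A):=E\int\one_Ad\mu$ and $\LL^p:=L^p(\eta)$. Let $h$ be a predictable convex normal integrand, and let $k_0$ and $k_T$ be convex normal $\F_0$- and $\F_T$-integrands. We assume throughout that $Ef$ is finite somewhere on $\N^\infty$ and that
\begin{equation}\label{eq:lb}
h(z)\ge z\cdot u-\alpha,\qquad k_0(z)\ge z\cdot u^0-\alpha^0,\qquad k_T(z)\ge z\cdot u^T-\alpha^T
\end{equation}
for some $u,\alpha\in\LL^1$ and integrable random variables $u^0,u^T,\alpha^0,\alpha^T$. Conditioning on the predictable $\sigma$-algebra under $\eta$ and modifying the data on an $\eta$-null set, we may take $u$ and $\alpha$ predictable.

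The notions of Section~\ref{sec:det} are applied path by path. If $g$ is predictable, so is $s^{e,\epsilon}$. A run with predictable speeds and a deterministic starting time consists of stopping times. We will use the constant
\[
\rho:=\frac1{3(d+1)}.
\]

\subsection{Perturbation of subgradients}

Given $y\in\LL^1$, define $\Pi y\in\V^1$ by $(\Pi y)_t:=E[\int_t^Ty\,d\mu\mid\F_t]$ and $(\Pi y)_{-\infty}:=(\Pi y)_0$. Then $\|\Pi y\|\le2E\int|y|d\mu$, and integration by parts gives
\[
\langle x,\Pi y\rangle=E\int x\cdot y\,d\mu.
\]
For integrable $\zeta$, the functionals $E[x_0\cdot\zeta]$ and $E[x_{T+}\cdot\zeta]$ are also represented by elements of $\V^1$; see the proof of \cite[Theorem~12]{pp18a}. Each of the three terms of $Ef$ is thus a weak* lower semicontinuous integral functional composed with a weak* continuous linear mapping. Hence $Ef$ is the conjugate of the proper lower semicontinuous convex function $(Ef)^*$ on $\V^1$.

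The graph
\[
\Gamma:=\{(x,v)\in\N^\infty\times\V^1\mid v\in\partial Ef(x)\}
\]
is closed in the product of the norm topologies, and it is nonempty by the Br{\o}ndsted--Rockafellar theorem. It is therefore a nonempty complete metric space. A property holds for a {\em generic subgradient} if it holds for $v$ whenever $(x,v)$ belongs to some fixed dense $G_\delta$ subset of $\Gamma$.

Let $H(z):=h(z)-z\cdot u+\alpha\ge0$. For $x\in\dom Ef$, we have $H(x)\in\LL^1$, and we define a normalized predictable integrand by
\[
g_x(z):=[H(x+z)-H(x)]^+,
\]
with $g_x:=0$ on the null set where $H(x)=\infty$. Almost everywhere,
\[
g_x(z)\le H(x+z)\le g_x(z)+H(x),
\]
while $H(z)$ and $h(z)^+$ differ by at most $|u||z|+|\alpha|$. Consequently, every positive multiple of $g_x$ has almost surely the same Slater intervals as $h$, and it satisfies \eqref{S} if and only if $h$ does.

\begin{lemma}\label{lem:pert}
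Let $(x,v)\in\Gamma$ and $R,\kappa>0$. There is an $\epsilon>0$ such that, for every $y\in\LL^1$ with $E\int(\epsilon g_x)^*(y)d\mu\le\epsilon$, there is an $(x',v')\in\Gamma$ with
\[
\|x'-x\|\le\kappa\quad\text{and}\quad\|v'-v-R\,\Pi y\|\le\kappa.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lb}, there are $v^0\in\V^1$ and $c\in\reals$ such that
\[
Ef(x')\ge E\int g_x(x'-x)d\mu+\langle x',v^0\rangle-c\quad\forall x'\in\N^\infty.
\]
The condition on $y$ means that $E\int g_x^*(y/\epsilon)d\mu\le1$, so Fenchel's inequality gives
\[
(Ef)^*(v^0+\Pi y/\epsilon)\le\langle x,\Pi y/\epsilon\rangle+c+1.
\]
The convex function $\Delta:=Ef(x)+(Ef)^*-\langle x,\cdot\rangle$ thus satisfies $\Delta(v)=0$ and $\Delta(v^0+\Pi y/\epsilon)\le C$, where $C$ does not depend on $\epsilon$ or $y$. If $R\epsilon\le1$, the point
\[
\tilde v:=(1-R\epsilon)v+R\epsilon(v^0+\Pi y/\epsilon)=v+R\,\Pi y+R\epsilon(v^0-v)
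\]
has $\Delta(\tilde v)\le R\epsilon C$. We choose $\epsilon$ so small that also $R\epsilon C\le\kappa^2/4$ and $R\epsilon\|v^0-v\|\le\kappa/2$, and we apply the Br{\o}ndsted--Rockafellar theorem to $(Ef)^*$ at $(x,\tilde v)$.
\end{proof}

\subsection{Semimartingales}

For an interval $J=[a,b]$, let $B_J$ be the set of $\omega$ for which $J$ is not a Slater interval. The functions $\bar x$ in the definition of a Slater interval may depend on the future. The next lemma finds adapted ones.

Let $(z_k,r_k)_{k\ge1}$ be a sequence in which every pair of a rational vector and a positive rational number appears infinitely often. Define stopping times by $\sigma_0:=a$ and
\[
\sigma_k:=b\wedge\inf\Big\{t\in[\sigma_{k-1},b]\;\Big|\;\int_{\sigma_{k-1}}^th^{r_k}(z_k)d\mu>1\Big\}.
\]

\begin{lemma}\label{lem:stop}
We have $\int_{\sigma_{k-1}}^{\sigma_k}h^{r_k}(z_k)d\mu\le1$ and $B_J^c=\bigcup_k\{\sigma_k=b\}$. In particular, $B_J$ is measurable.
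\end{lemma}

\begin{proof}
The inequality follows from monotone convergence, since $\mu$ is atomless. It shows that $J$ is a Slater interval if some $\sigma_k$ equals $b$.

Assume that $J$ is a Slater interval and that $\sigma_k<b$ for all $k$, and let $\sigma:=\lim\sigma_k$. If $\sigma_k<\sigma$ for all $k$, Lemma~\ref{lem:loc} gives a $t<\sigma$ and a rational pair $(z,r)$ with $\int_t^\sigma h^r(z)d\mu\le1$. This pair equals $(z_k,r_k)$ for some $k$ with $\sigma_{k-1}>t$, and then $\sigma_k\ge\sigma$, a contradiction. Otherwise, $\sigma_k=\sigma<b$ for all large $k$. The same argument on the right of $\sigma$ then gives a $k$ with $\sigma_k>\sigma$, again a contradiction.
\end{proof}

On $B_J$, Lemma~\ref{lem:cycle} provides a cycle, but the cycle depends on the whole path. To choose one in an adapted way, we let finitely many candidates race and follow the first that completes a large number of laps.

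\begin{lemma}\label{lem:laps}
Let $g$ be a normalized predictable integrand and let $B$ be the event that $J$ is not a Slater interval of $g$. For every integer $N\ge1$ and $\kappa\in(0,1/2]$, there is a predictable $y$ such that, with $w_t:=\int_0^ty\,d\mu$,
\begin{enumerate}
\item[(a)] $\int|y|d\mu\le2N$, $\sup_t|w_t|\le1$ and $\int g^*(y)d\mu\le\kappa$ almost surely,
\item[(b)] $E|w_T|\le2\kappa$,
\item[(c)] on $B$, outside an event of probability at most $\kappa$, the increments of $w$ over some $N$ nonoverlapping subintervals of $J$ have norm at least $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon:=\kappa/N$. Choose a finite set $\C$ of cycles such that the vectors $e_i$ of any cycle are within $\epsilon/2$ of the corresponding vectors of some member of $\C$. For $\gamma=(p_i,e_i)\in\C$ and an integer $m$, consider the run that starts at $a$ and has speeds $q^i:=\one_J\min\{s^{e_i,\epsilon},m\}$. The number $L^\gamma_m$ of its completed laps increases with $m$ to a limit $L^\gamma\le\infty$.

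We claim that $\max_\gamma L^\gamma=\infty$ on $B$. Fix $\omega\in B$. By Lemma~\ref{lem:loc}, we may apply Lemma~\ref{lem:cycle} to $\mu(\omega)$ and to the family $\U$ of right neighborhoods, or of left neighborhoods, in $J$ of a singular point. By \eqref{eq:mono}, there is a $\gamma\in\C$ for which no $s^{e_i,\epsilon}$ is integrable over a member of $\U$. Given $k$, monotone convergence yields an $m$ and $k$ disjoint subintervals of $J$ over each of which every $q^i$ has integral at least one. By induction, $\tau_j$ does not exceed the right endpoint of the $j$th of these intervals from the left. The run thus completes $k$ steps, which proves the claim.

Choose $n\ge1$ so that $F:=\bigcup_\gamma\{n\le L^\gamma<\infty\}$ has probability less than $\kappa$, and let
\[
F_m:=\bigcup_\gamma\{n\le L_m^\gamma<n+N\}\cup\big(B\cap\{\max_\gamma L^\gamma_m<n\}\big).
\]
By the claim, $\limsup_mF_m\subseteq F$, so we can fix an $m$ with $P(F_m)\le\kappa$.

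Let $\sigma^\gamma$ and $\tau^\gamma$ be the times at which the run of $\gamma$ completes $n$ and $n+N$ laps, respectively. Order $\C$, and let $A^\gamma\in\F_{\sigma^\gamma}$ be the event that $\sigma^\gamma$ is finite and that $\gamma$ is the first cycle to minimize it. The process
\[
y:=\sum_\gamma\one_{A^\gamma}\one_{(\sigma^\gamma,\tau^\gamma]}\sum_i\theta^iy^i
\]
is predictable, where $\theta^i$ and $q^i$ belong to the run of $\gamma$ and $y^i$ is a predictable selection of $Y^{e_i,\epsilon}(q^i)$.

The integral of $\sum_i\theta^iq^i$ over $(\sigma^\gamma,\tau^\gamma]$ is at most $N$. Thus $\int|y|d\mu\le2N$, $\int g^*(y)d\mu\le\kappa$, and $w$ stays within $\kappa$ of the corresponding part of the polygonal path \eqref{eq:poly}. This gives (a). Outside $F_m$, either no cycle is selected or the selected one completes its $N$ additional laps. In both cases $|w_T|\le\kappa$, which gives (b). On $B\setminus F_m$, the second case occurs. Each lap contains a step with $p_i\ge1/(d+1)$, and the increment of $w$ over that step has norm at least $(1-\epsilon)p_i\ge\rho$. This gives (c).
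\end{proof}

A {\em gauge} is a continuous nondecreasing function $\Phi:\reals_+\to\reals_+$ that vanishes exactly at zero. The {\em $\Phi$-variation} $V_\Phi(v;J)$ of a path is the supremum of $\sum_j\Phi(|v_{t_{j+1}}-v_{t_j}|)$ over the finite partitions of $J$.

\begin{theorem}\label{thm:sm}
Let $\Sigma$ be the singular set of $h$.
\begin{enumerate}
\item[(a)] If $J=[a,b]$ and $P(B_J)<1$, then every $v\in\dom(Ef)^*$ is a semimartingale on $J$ under $P(\,\cdot\mid B_J^c)$.
\item[(b)] For every gauge $\Phi$, a generic subgradient of $Ef$ almost surely has infinite $\Phi$-variation on every neighborhood of every point of $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove (a), take $x\in\dom Ef$ and the stopping times of Lemma~\ref{lem:stop}. Fix $n$ and let $r:=\min_{k\le n}r_k$. Let $\bar x\in\N^\infty$ equal $z_k$ on $(\sigma_{k-1},\sigma_k]$ for $k\le n$ and $x$ elsewhere. If $\xi\in\N^\infty$ vanishes outside $(a,\sigma_n]$ and $|\xi|\le r$, then
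\[
Ef(\bar x+\xi)\le C:=n+E\Big[\int h(x)^+d\mu+k_0(x_0)+k_T(x_{T+})\Big],
\]
so $\langle\xi,v\rangle\le(Ef)^*(v)+C-\langle\bar x,v\rangle$. Given a partition $(t_j)$ of $J$ and $\F_{t_j}$-measurable $\zeta_j$ with $|\zeta_j|\le r$, we apply this to $\xi=-\sum_j\zeta_j\one_{(t_j\wedge\sigma_n,t_{j+1}\wedge\sigma_n]}$, for which
\[
\langle\xi,v\rangle=E\sum_j\zeta_j\cdot(v_{t_{j+1}\wedge\sigma_n}-v_{t_j\wedge\sigma_n}).
\]
It follows that $v$ stopped at $\sigma_n$ is a quasimartingale on $J$. It is thus a semimartingale under $P$ and under $P(\,\cdot\mid B_J^c)$. Under the latter measure, the probability of $\{\sigma_n=b\}$ tends to one, which proves (a).

By Lemma~\ref{lem:loc}, an interval that is a neighborhood in $[0,T]$ of a point of $\Sigma$ is not a Slater interval. To prove (b), we may restrict attention to the countably many $J$ whose endpoints are rational multiples of $T$. By Baire's theorem, it then suffices to show that each
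\[
O_n:=\big\{(x,v)\in\Gamma\mid P(B_J\cap\{V_\Phi(v;J)\le n\})<1/n\big\}
\]
is open and dense. Stopping when $|v|$ first exceeds $\delta$ gives
\begin{equation}\label{eq:max}
P\big(\sup_t|v_t|>\delta\big)\le\sup_\tau E|v_\tau|/\delta.
\end{equation}
A convergent sequence in $\V^1$ therefore has a subsequence that converges uniformly almost surely. Since $V_\Phi$ is lower semicontinuous under uniform convergence, Fatou's lemma shows that $O_n$ is open.

To prove density, let $(x,v)\in\Gamma$ and $R\in(0,1/2]$, and put $\delta:=R\rho/4$. Since $v$ is c\`adl\`ag, the greatest number $\nu$ of nonoverlapping intervals over which its increments have norm exceeding $\delta$ is almost surely finite. Choose $N$ and $\kappa\in(0,R]$ so that
\[
P\big((N-\nu)\Phi(\delta)\le n\big)+\kappa+2\kappa/\delta<1/n.
\]
Let $\epsilon$ be given by Lemma~\ref{lem:pert}. Apply Lemma~\ref{lem:laps} to $g=\epsilon g_x$, with $\min\{\epsilon,\kappa\}$ in place of $\kappa$, and let $(x',v')\in\Gamma$ be the point that Lemma~\ref{lem:pert} associates with the resulting $y$. Since $(\Pi y)_t=E[w_T\mid\F_t]-w_t$, we have $\|x'-x\|\le R$ and $\|v'-v\|\le5R$. Moreover, on $[0,T]$,
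\[
v'=v-Rw+v'',\qquad\text{where }\sup_\tau E|v''_\tau|\le\kappa+2R\kappa\le2\kappa.
\]
By \eqref{eq:max}, $\sup_t|v''_t|\le\delta$ outside an event of probability at most $2\kappa/\delta$. When this holds together with the conclusion of Lemma~\ref{lem:laps}(c), at least $N-\nu$ of the $N$ intervals carry an increment of $v'$ of norm at least $R\rho-\delta-2\delta=\delta$. Thus $(x',v')\in O_n$. Since $R$ can be arbitrarily small, $O_n$ is dense.
\end{proof}

Semimartingales have finite cubic variation. Taking $\Phi(t)=t^3$, we see that $\Sigma$ can be recovered from a single generic subgradient. Almost surely, it is the set of times near which the subgradient has infinite cubic variation.

\begin{corollary}\label{cor:sm}
The following are equivalent.
\begin{enumerate}
\item Almost surely, $[0,T]$ is a Slater interval of $h$.
\item Every $v\in\dom(Ef)^*$ is a semimartingale.
\item Every subgradient of $Ef$ is a semimartingale.
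\item For some gauge $\Phi$, every subgradient of $Ef$ almost surely has finite $\Phi$-variation.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sm}(a) shows that 1 implies 2, and subgradients belong to $\dom(Ef)^*$. Statement 3 implies 4 with $\Phi(t)=t^3$. If 1 fails, then $\Sigma\neq\emptyset$ with positive probability, so 4 fails by Theorem~\ref{thm:sm}(b).
\end{proof}

\subsection{Quasimartingales}

By \cite[Corollary~7]{pp18a}, the mean variation of $v\in\V^1$ is given by
\begin{equation}\label{eq:var}
\Var(v)=\sup_{\xi\in\D}\langle\xi,v\rangle,\qquad\D:=\{\xi\in\N^\infty\mid|\xi|\le1,\ \xi_0=\xi_{T+}=0\},
\end{equation}
and $v$ is a quasimartingale exactly when this is finite. Condition \eqref{S} may fail although no path has a singular point. In the next lemma, an ultrafilter of predictable sets takes the place of the neighborhoods of such a point. It will be essential that the bound on $\|\xi\|$ does not depend on $g$ or $\kappa$.

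\begin{lemma}\label{lem:mean}
Let $g$ be a normalized predictable integrand that does not satisfy \eqref{S}. For every integer $N\ge1$ and $\kappa>0$, there are $y\in\LL^1$ and $\xi\in\D$ such that
\[
E\int g^*(y)d\mu\le\kappa,\quad\|\Pi y\|\le\frac3N,\quad\langle\xi,\Pi y\rangle\ge\frac\rho2,\quad\|\xi\|\le M:=2N(d+1).
\]
\end{lemma}

\begin{proof}
We first choose a cycle. Let $\A_0$ be the algebra of subsets of $\Omega\times(0,T]$ that are finite unions of stochastic intervals $(\sigma,\tau]$. Call $A\in\A_0$ good if $\int_Ag^r(z)d\eta<\infty$ for some $z\in\reals^d$ and $r>0$. Finitely many good sets $A_j$ cannot cover $\Omega\times(0,T]$. Indeed, we could make them disjoint, and the process that equals the corresponding constant on each $A_j$ would belong to $\N^\infty$ and satisfy \eqref{S}. The complements of the good sets are thus contained in an ultrafilter $\U$ of $\A_0$. No member of $\U$ is good, so Lemma~\ref{lem:cycle} gives a cycle $(p_i,e_i)$.

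Let $\epsilon:=\min\{\kappa,1/(2N)\}$ and $s^i:=s^{e_i,\epsilon}$. An ultrafilter contains one member of each finite partition, so
\begin{equation}\label{eq:part}
\max_i\int_{A_i}s^id\eta=\infty\quad\text{for every partition $A_0,\dots,A_d\in\A_0$ of $\Omega\times(0,T]$.}
\end{equation}

We next choose speeds. Let $\Theta$ be the set of $\reals^{d+1}$-valued processes $\theta$ of the class $\N^\infty$ such that $\|\theta\|\le M$ and $\theta_t$ belongs to the unit simplex for all $t\in(0,T]$. By left-continuity, it suffices to require the latter $P\otimes dt$-almost everywhere. The embedding into $L^\infty(P\otimes dt)$ is weak* continuous, so the convex set $\Theta$ is weak* compact. Let $\Q$ be the convex set of predictable $\reals^{d+1}$-valued $q$ such that $0\le q^i\le s^i$ and $\int q^id\mu$ is bounded for every $i$. Define
\[
\Lambda(\theta,q):=E\int\sum_i(\theta^i-\rho)q^id\mu.
\]

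We claim that $\sup_{q\in\Q}\Lambda(\theta,q)=\infty$ for every $\theta\in\Theta$. Let $\upsilon_0:=0$ and
\[
\upsilon_{k+1}:=T\wedge\inf\{t>\upsilon_k\mid|\theta_t-\theta_{\upsilon_k+}|>\rho\}.
\]
By left-continuity, $|\theta-\theta_{\upsilon_k+}|\le\rho$ on $(\upsilon_k,\upsilon_{k+1}]$. If $\upsilon_{k+1}<T$, then $|\theta_{\upsilon_{k+1}+}-\theta_{\upsilon_k+}|\ge\rho$, so $\upsilon_k=T$ for $k>M/\rho$. Assign $(\upsilon_k,\upsilon_{k+1}]$ to the first index $i$ with $\theta^i_{\upsilon_k+}\ge1/(d+1)=3\rho$. This choice is $\F_{\upsilon_k}$-measurable, so it gives a partition $(A_i)$ in $\A_0$ with $\theta^i\ge2\rho$ on $A_i$. For an index $i$ given by \eqref{eq:part}, take
\[
q^i_t:=\one_{A_i}\one_{\{\mu([0,t])\le m\}}\min\{s^i_t,m\}
\]
and let the other components vanish. Letting $m\to\infty$ proves the claim.

By the minimax theorem, some $q\in\Q$ has $\Lambda(\theta,q)\ge1$ for all $\theta\in\Theta$. Its total mass $E\int\sum_iq^id\mu$ is then at least one. Dividing by the mass, we obtain a $q\in\Q$ such that
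\begin{equation}\label{eq:q}
E\int\sum_iq^id\mu=1\quad\text{and}\quad E\int\sum_i\theta^iq^id\mu\ge\rho\quad\forall\theta\in\Theta.
\end{equation}

We now rescale the speeds so that the number of laps is bounded. Let
\[
G_t:=\int_0^t\sum_iq^id\mu,\quad U_t:=1+E[G_T\mid\F_t]-G_t,\quad K_t:=\exp\Big(-\int_0^t\frac{dG}U\Big)
\]
and $Z:=U/K$. The process $G$ is bounded and continuous, so $U$ and $Z$ are bounded and at least one. Integration by parts gives $dZ=d(U+G)/K$. Thus $Z$ is a martingale with $EZ_T=EU_0=2$, and
\[
\int\frac{dG}Z=1-K_T<1.
\]
The run that starts at zero and has speeds $Nq^i/Z_-$ therefore completes fewer than $N$ laps. It has at most $N(d+1)$ nonempty steps, and they cover $(0,T]$. Its indicators $\theta=(\theta^i)$ belong to $\Theta$, and $\xi:=\sum_i\theta^ie_i\in\D$ has $\|\xi\|\le M$.

Let $y^i$ be predictable selections of $Y^{e_i,\epsilon}(q^i)$ and put
\[
y:=\sum_i\theta^iy^i,\qquad\hat y:=\sum_i\theta^iq^ie_i.
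\]
By \eqref{eq:q}, $E\int g^*(y)d\mu\le\epsilon$, $E\int|y-\hat y|d\mu\le\epsilon$ and
\[
\langle\xi,\Pi y\rangle=E\int\sum_i\theta^ie_i\cdot y^id\mu\ge(1-\epsilon)\rho\ge\rho/2.
\]
If $\hat w$ is the polygonal path \eqref{eq:poly} of the run, then $\hat y\,d\mu=Z\,d\hat w/N$. Since $Z$ is a bounded martingale,
\[
(\Pi\hat y)_\tau=\frac1NE[Z_T(\hat w_T-\hat w_\tau)\mid\F_\tau]
\]
for every stopping time $\tau$. As $|\hat w_T-\hat w_\tau|\le1/2$, we get $E|(\Pi\hat y)_\tau|\le1/N$. Hence $\|\Pi y\|\le2/N+2\epsilon\le3/N$.
\end{proof}

\begin{theorem}\label{thm:qm}
The following are equivalent.
\begin{enumerate}
\item There are $\bar x\in\N^\infty$ and $r>0$ that satisfy \eqref{S}.
\item Every $v\in\dom(Ef)^*$ is a quasimartingale.
\item Every subgradient of $Ef$ is a quasimartingale.
\end{enumerate}
If they fail, then a generic subgradient is not a quasimartingale.
\end{theorem}

\begin{proof}
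That 1 implies 2 is seen as in \cite{pp18a}. Changing $\bar x_0$ and $\bar x_{T+}$ if necessary, we have $Ef(\bar x+r\xi)\le C$ for a constant $C$ and all $\xi\in\D$. By \eqref{eq:var}, $r\Var(v)\le(Ef)^*(v)+C-\langle\bar x,v\rangle$. Clearly, 2 implies 3.

Assume that 1 fails. By \eqref{eq:var}, the sets $O_n:=\{(x,v)\in\Gamma\mid\Var(v)>n\}$ are open, so it suffices to show that they are dense. Let $(x,v)\in\Gamma\setminus O_n$ and $R:=4(n+1)/\rho$. Given $N$, let $M:=2N(d+1)$, and let $\epsilon$ be given by Lemma~\ref{lem:pert} with $\kappa=1/M$. Apply Lemma~\ref{lem:mean} to $g=\epsilon g_x$, with $\epsilon$ in place of $\kappa$, to obtain $y$ and $\xi$. The point $(x',v')\in\Gamma$ that Lemma~\ref{lem:pert} associates with $y$ satisfies
\[
\Var(v')\ge\langle\xi,v\rangle+R\langle\xi,\Pi y\rangle-\|\xi\|/M\ge-n+2(n+1)-1>n.
\]
Moreover, $\|x'-x\|\le1/M$ and $\|v'-v\|\le1/M+3R/N$. Both bounds tend to zero as $N\to\infty$.
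\end{proof}

The conjugate formula of \cite[Theorem~8]{pp18a} includes statement 2, and its subdifferential formula includes statement 3. Either formula therefore implies \eqref{S}. That theorem also has semicontinuity assumptions on $\dom h$, which serve to identify the value of the conjugate at a quasimartingale. We do not address their necessity.

\subsection{Examples and portfolio constraints}

In the three examples, $d=1$, $\mu$ is the Lebesgue measure and $k_0=k_T=0$. The integrands are normalized, so the standing assumptions hold. The first example shows that rough subgradients occur without any constraints.

\begin{example}
Let $W$ be a Brownian motion, let $\beta>0$ and let
\[
h_t(z):=\one_{\{W_t\ne0\}}|W_t|^{-\beta}z^2.
\]
If $\beta<1$, then \eqref{S} holds with $\bar x=0$, so all subgradients are quasimartingales. If $\beta\ge1$, the occupation time formula shows that $|W|^{-\beta}$ is not integrable over any interval on which the local time at zero increases. Thus $\Sigma$ is the zero set of $W$. For any gauge $\Phi$, a generic subgradient then has infinite $\Phi$-variation near every zero of $W$.
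\end{example}

The second example shows that the essential bound on the variation of $\bar x$ in \eqref{S} cannot be replaced by a moment condition.

\begin{example}
Let $\nu$ be a positive $\F_{T/2}$-measurable random variable that is not essentially bounded. Its tail may be arbitrarily light. Let $c_t:=\sin(\nu(t-T/2)^+)$, and let $h_t$ be zero on $[c_t-1,c_t+1]$ and $+\infty$ elsewhere. The adapted process $c$ has variation at most $\nu T$, and $h^1(c)=0$. All subgradients are thus semimartingales.

If $\bar x$ satisfies \eqref{S}, then left-continuity gives $|\bar x-c|\le1-r$ on $(0,T]$. Hence $\bar x$ moves by at least $2r$ each time $c$ moves between $-1$ and $1$, which is impossible for $\bar x\in\N^\infty$. By Theorem~\ref{thm:qm}, a generic subgradient is not a quasimartingale.
\end{example}

The third example shows that Theorem~\ref{thm:qm}, unlike Corollary~\ref{cor:sm}, admits no criterion that is independent of the filtration.

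\begin{example}
Let $0<t_1<t_2<\cdots$ converge to $T$, and let $\nu$ be a nonnegative integer-valued random variable with $P(\nu\ge k)=\pi_k:=2^{-k^2}$. Define
\[
h_t(z):=\one_{\{\nu\ge k\}}\frac{((-1)^kz)^+}{\pi_k(t_{k+1}-t_k)}\quad\text{for }t\in(t_k,t_{k+1}]
\]
and $h_t:=0$ for all other $t$. If $\nu$ is $\F_{t_1}$-measurable, then $\bar x:=-(-1)^\nu\one_{(t_1,T]}$ belongs to $\N^\infty$, and
\[
E\int h^1(\bar x)dt\le2\sum_k\pi_{k+1}/\pi_k<\infty.
\]
All subgradients are then quasimartingales.

Suppose instead that, up to null sets, $\F_t$ is trivial for $t<t_1$ and is generated by $\min\{\nu,k\}$ for $t\in[t_k,t_{k+1})$. For every $\bar x\in\N^\infty$, there is a deterministic BV function $\phi$ such that $\bar x=\phi$ on $\{\nu\ge k\}\times[0,t_{k+1})$ for all $k$. Let $\ell$ be its left limit at $T$. Each sufficiently large $k$ with $(-1)^k\ell\ge0$ contributes at least $r/2$ to $E\int h^r(\bar x)dt$. Thus \eqref{S} fails, and a generic subgradient is not a quasimartingale.
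\end{example}

We close with an application that does not mention duality. Let $S$ be a predictable closed convex-valued mapping into $\reals^d$ with $0\in S$. A {\em simple strategy} is a finite sum $x=\sum_j\zeta_j\one_{(\tau_j,\tau_{j+1}]}$, where $(\tau_j)$ is an increasing sequence of stopping times in $[0,T]$ and $\zeta_j$ is bounded and $\F_{\tau_j}$-measurable. It is {\em feasible} if $x\in S$ $\eta$-almost everywhere. Its {\em gain} against a process $v$ is $\sum_j\zeta_j\cdot(v_{\tau_{j+1}}-v_{\tau_j})$.

\begin{corollary}\label{cor:bd}
The following are equivalent.
\begin{enumerate}
\item Almost surely, $[0,T]$ splits into finitely many intervals, on each of which a fixed open ball is contained in $S_t$ for $\mu$-almost every $t$.
\item Every adapted c\`adl\`ag process against which the gains of feasible simple strategies are bounded above in probability is a semimartingale.
\end{enumerate}
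Moreover, for every gauge $\Phi$, there is a bounded continuous adapted process against which these gains are at most one and whose $\Phi$-variation is almost surely infinite on the event where the splitting in 1 does not exist.
\end{corollary}

\begin{proof}
Let $h=g$ be zero on $S$ and $+\infty$ elsewhere. By Lemma~\ref{lem:loc}, the splitting exists exactly when $J=[0,T]$ is a Slater interval.

Assume 1, and let $v$ be a process as in 2. With the notation of Lemma~\ref{lem:stop} and $r:=\min_{k\le n}r_k$, both strategies
\[
\sum_{k\le n}z_k\one_{(\sigma_{k-1},\sigma_k]}\pm r\xi\one_{(0,\sigma_n]}
\]
are feasible for every simple $\xi$ with $|\xi|\le1$. The gains of such $\xi$ against $v$ stopped at $\sigma_n$ are thus bounded in probability. By the Bichteler--Dellacherie theorem, the stopped process is a semimartingale. Since $P(\sigma_n=T)\to1$, so is $v$.

To prove the last claim, let $w^k$ and $y^k$ be given by Lemma~\ref{lem:laps} with $\kappa=2^{-k}$ and with $N=N_k$ to be chosen. Put
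\[
v:=\sum_{k\ge1}\delta_kw^k,\qquad\delta_k:=(\rho/10)^k.
\]
The gain of a feasible $x$ against $w^k$ is $\int x\cdot y^kd\mu\le\int g^*(y^k)d\mu\le2^{-k}$, so its gain against $v$ is at most one. The increments of $\sum_{j>k}\delta_jw^j$ have norm at most $\rho\delta_k/4$, and $\sum_{j<k}\delta_jw^j$ has total variation at most $2\sum_{j<k}N_j$. Hence all but at most $8\sum_{j<k}N_j/(\rho\delta_k)$ of the $N_k$ intervals in Lemma~\ref{lem:laps}(c) carry an increment of $v$ of norm at least $\rho\delta_k/2$. We can thus choose the $N_k$ recursively so that $V_\Phi(v;J)\ge k$ on $B_J$ outside an event of probability at most $2^{-k}$. This proves the last claim. Taking $\Phi(t)=t^3$ shows that 2 implies 1.
\end{proof}

\section{Appendix}

\subsection{Convex analysis}

The Br{\o}ndsted--Rockafellar theorem \cite{br65} concerns a proper lower semicontinuous convex function $\varphi$ on a Banach space. If $\delta>0$ and $\varphi(v)+\varphi^*(x)-\langle x,v\rangle\le\delta^2$, then there are $v'$ and $x'\in\partial\varphi(v')$ with $\|v'-v\|\le\delta$ and $\|x'-x\|\le\delta$.

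We use the following case of the minimax theorem \cite{sio58}. Let $\Theta$ and $\Q$ be nonempty convex subsets of topological vector spaces, with $\Theta$ compact. If $\Lambda:\Theta\times\Q\to\reals$ is affine and continuous in each variable, then $\inf_\Theta\sup_\Q\Lambda=\sup_\Q\inf_\Theta\Lambda$, where the common value may be $+\infty$.

Over any measurable space, conjugates of normal integrands on $\reals^d$ are normal, and their level sets at measurable levels are measurable closed-valued mappings. Finite intersections of such mappings are measurable. The set where such a mapping is nonempty is measurable, and the mapping has a measurable selection there. These facts are in \cite[Chapter~14]{rw98}. They apply to $Y^{e,\epsilon}(q)$, and they show that $\{s^{e,\epsilon}\ge q\}=\{Y^{e,\epsilon}(q)\ne\emptyset\}$ is measurable.

Over a $\sigma$-finite measure, a convex integral functional on $L^\infty$ is weak* lower semicontinuous if it is finite somewhere and its normal integrand has an affine minorant with integrable coefficients \cite[Theorem~3C]{roc76}.

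\subsection{Stochastic processes}

A process is {\em regular} if it is the optional projection of a continuous, not necessarily adapted, process with integrable supremum. Regular processes are c\`adl\`ag, and they form a Banach space $\R^1$ under $\sup_\tau E|v_\tau|$. Its dual is the space of optional random measures of essentially bounded total variation, normed by the essential supremum of the total variation. See \cite[Theorem~5]{pp18a} and \cite{pp18b}, where the result is traced to Bismut.

An adapted c\`adl\`ag integrable process $v$ is a {\em quasimartingale} if its mean variation
\[
\Var(v):=\sup E\sum_j\big|E[v_{t_{j+1}}-v_{t_j}\mid\F_{t_j}]\big|
\]
is finite, the supremum being over deterministic partitions. Quasimartingales are semimartingales. The semimartingale property is local, and it is preserved by absolutely continuous changes of measure. The Bichteler--Dellacherie theorem says that an adapted c\`adl\`ag process is a semimartingale if and only if the gains of the simple strategies bounded by one are bounded in probability. For these facts, see \cite{dm82}. Semimartingales almost surely have finite $p$-variation on $[0,T]$ for every $p>2$ \cite{lep76}.

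\end{document}
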